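# Testing the Isotropic Cauchy Hypothesis Against Finite Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coordinates of an isotropic Cauchy vector share a random scale. This makes the vector hard to tell from an IID Gaussian one: with $n$ observations, the Bayesian error is of order $\sqrt{\ln n/n}$. We ask how much harder the problem becomes when the Gaussian is replaced by the least favorable Markov source of order $k$. For every $k=o(n)$, we find the exact asymptotics of the Bayesian error and of the miss probability at a fixed false alarm level. Memory $o(\ln n)$ gains nothing over the IID Gaussian. When $k/\ln n\to\infty$, the worst-case Bayesian error is asymptotic to $\pi_C\sqrt{k/(2n)}$, where $\pi_C$ is the prior probability of the Cauchy hypothesis. For $d$ Cauchy vectors observed in parallel it is $\pi_C\Delta_d\,(dk/(2n))^{d/2}$, where $\Delta_d$ is the optimal sphere packing density of $\mathbb R^d$.

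## I. Introduction

Two IID hypotheses can be told apart with an exponentially small probability of error. Fahs, Abou-Faycal and Issa [1] showed that the isotropic Cauchy law behaves differently when tested against an IID Gaussian law. The Bayesian error is $\Theta(\sqrt{\ln n/n})$, and the miss probability at a fixed false alarm level is $\Theta(1/\sqrt n)$. They point to the dependence among the Cauchy coordinates as a source of the unusual behavior.

Their comparison places all of the dependence on one side. It is then natural to ask:

1. Is the Gaussian the best memoryless imitation of an isotropic Cauchy vector?
2. How much better can a source do if it remembers its last $k$ outputs?

Since the Cauchy vector is a Gaussian scale mixture, the problem of [1] is a test of one member of an exponential family against a mixture over that family. The Bayes risk of such tests was studied by Rubin and Sethuraman [2] and by Johnson and Truax [3], and the Neyman–Pearson error by Clarke and Barron [4]. A Chernoff–Stein lemma for a prescribed pair of dependent laws is given in [5]. Sharan et al. [6] study Markov approximations through their average prediction error. Hellman and Cover [7] constrain the memory of the detector, whereas we constrain that of the source. To our knowledge, the least favorable source of a given order has not been identified before.

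We allow arbitrary transition densities, which may vary with time and with $n$. Our findings are as follows:

- There is a transition at $k=\Theta(\ln n)$. An IID Gaussian source is asymptotically least favorable if and only if $k=o(\ln n)$.
- Above the transition, an optimal source picks a scale from a discrete constellation and keeps decoding it from its own output. Choosing the constellation is a sphere packing problem, and the resulting error does not depend on the mixing law.
- At a fixed miss probability, the worst-case false alarm probability is $e^{-\Theta(n/k)}$.

Section II formulates the problem and Section III states two theorems. They are proved in Section IV, with two auxiliary arguments deferred to the appendices. Section V concludes.

*Notations:* We write $x_n\sim y_n$ if $x_n/y_n\to1$. The Euclidean norm is $|\cdot|$, the unit ball of $\mathbb R^d$ has volume $\omega_d$, and $\Delta_d$ is the largest density of a packing of $\mathbb R^d$ by equal balls. The letter $C$ denotes positive constants that may depend on fixed parameters, but not on $n$, $k$ or the source. All $o(\cdot)$ terms are uniform over sources.

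## II. Problem Formulation

We observe $Y_1,\dots,Y_n\in\mathbb R^d$, with $d$ fixed. The setting of [1] is $d=1$.

For $t\in\mathbb R^d$, let $G_t=\mathcal N(0,\operatorname{diag}(e^{2t_1},\dots,e^{2t_d}))$. We write $g_t$, $\Pr_t$ and $\mathbb E_t$ for the density, probability and expectation of an IID $G_t$ sample, whose length will be clear from context. Let

$$p_C(y)=\int f(t)\,g_t(y)\,dt .$$

The choice

$$f(t)=\prod_{l=1}^d\sqrt{2/\pi}\,\exp\!\left(-t_l-\tfrac12e^{-2t_l}\right) \tag{1}$$

makes the $d$ coordinate sequences independent isotropic Cauchy vectors of unit scale. We only use that $f$ is a positive continuous density satisfying

$$f\le C\psi^2,\qquad \psi(t)=e^{-\kappa|t|},$$

for some $0<\kappa\le1/4$. Hence the results also cover isotropic Student laws and isotropic $\alpha$-stable laws with $0<\alpha<2$.

Let $\mathcal M_k$ be the set of densities of the form $p(y)=\prod_{i=1}^n p_i(y_i\mid y_{i-k},\dots,y_{i-1})$, where nonpositive indices are omitted. For $p\in\mathcal M_k$, the hypotheses are

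$$H_0:\ Y^n\sim p,\qquad\qquad H_1:\ Y^n\sim p_C .$$

Let $P_F$ and $P_D$ be the probabilities of deciding $H_1$ under $H_0$ and $H_1$ respectively. For a fixed prior $\pi_C\in(0,1)$, let $P_e=(1-\pi_C)P_F+\pi_C(1-P_D)$.

The detector knows $p$ and may be randomized. We seek the source that maximizes the error of the optimal detector. Throughout,

$$1\le k=o(n),\qquad m=\lfloor n/k\rfloor,\qquad L=\ln(n/k),\qquad r=\sqrt{L/k}.$$

## III. Main Results

Let $J(v)=D(G_v\|G_0)=\frac12\sum_l(e^{2v_l}-1-2v_l)$. The Chernoff information between $G_0$ and $G_u$ is

$$c(u)=\max_{0\le\alpha\le1}\left(-\ln\int_{\mathbb R^d} g_0^{1-\alpha}g_u^\alpha\right)=\min_v\max\{J(v),J(v-u)\}. \tag{2}$$

The two expressions agree by the minimax theorem, since normalized geometric mixtures of $G_0$ and $G_u$ are again of the form $G_v$. The function $c$ is even, convex and coercive, and $c(u)\sim|u|^2/4$ as $u\to0$.

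Let $\mathcal K=\{u:kc(u)<L\}$. Call a set $S\subset\mathbb R^d$ *$a$-separated* if $s-s'\notin a\mathcal K$ for all distinct $s,s'\in S$. Define the weighted packing numbers

$$M(a)=\sup\Big\{\sum_{s\in S}f(s):S\text{ is }a\text{-separated}\Big\},\qquad M=M(1).$$

**Theorem 1.** *The Maximum A Posteriori (MAP) detector satisfies*

$$\sup_{p\in\mathcal M_k}P_e\ \sim\ \pi_C\,\omega_d\,M\left(\frac{dL}{2n}\right)^{d/2}.$$

**Theorem 2.** *Fix $0<\varepsilon<1$, and define $z>0$ by $\Pr(\chi_d^2>z^2)=\varepsilon$. The optimal Neyman–Pearson detector satisfies the following.*

- *Case 1: under the constraint $P_F\le\varepsilon$,*
$$\sup_{p\in\mathcal M_k}(1-P_D)\ \sim\ \omega_d\,M\left(\frac{z^2}{2n}\right)^{d/2}.$$
- *Case 2: under the constraint $1-P_D\le\varepsilon$, we have $\sup_{p\in\mathcal M_k}P_F=e^{-\Theta(n/k)}$.*

### A. Short and Long Memory

Away from $k=\Theta(\ln n)$, the packing number can be evaluated.

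**Corollary 1.**

*(i) If $k=o(\ln n)$, then $M\to\max f$. An IID source $G_t$ asymptotically attains the supremum in Theorem 1 if and only if $k=o(\ln n)$.*

*(ii) If $k/\ln n\to\infty$, then Theorem 1 and Case 1 of Theorem 2 become*

$$\sup_pP_e\sim\pi_C\,\Delta_d\left(\frac{dk}{2n}\right)^{d/2},\qquad \sup_p(1-P_D)\sim\Delta_d\left(\frac{z^2k}{2n\ln(n/k)}\right)^{d/2}.$$

For a single Cauchy vector, $\Delta_1=1$ and (1) gives $\max f=\sqrt{2/(\pi e)}$. Thus

$$\sup_{p\in\mathcal M_k}\frac{P_e}{\pi_C}\ \sim\ \begin{cases}\dfrac{2}{\sqrt{\pi e}}\sqrt{\dfrac{\ln n}{n}}, & k=o(\ln n),\\[3mm] \sqrt{\dfrac{k}{2n}}, & k/\ln n\to\infty .\end{cases}$$

The first line is the value that [1, Lemma 1] gives for the best Gaussian variance.

The geometry behind (ii) is as follows. A source with memory $k$ can retain its choice of log-scale for $n$ steps if the admissible choices are centers of disjoint balls of radius about $\sqrt{L/k}$. The MAP detector misses the Cauchy vector when its log-scale falls within about $\sqrt{dL/(2n)}$ of a center. The logarithms cancel in the ratio of these radii. Most of the proof consists in showing that no other source does better.

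## IV. Technical Proofs

### A. Preliminaries

For $\lambda\ge0$, let $\Phi(\lambda)=\int\min\{\lambda p,p_C\}$. This concave function is the minimum of $\lambda P_F+1-P_D$ over all detectors. Therefore the MAP detector and the optimal level-$\varepsilon$ detector satisfy, respectively,

$$P_e=\pi_C\,\Phi\!\left(\frac{1-\pi_C}{\pi_C}\right),\qquad 1-P_D=\sup_{\lambda\ge0}\,[\Phi(\lambda)-\lambda\varepsilon]. \tag{3}$$

For a block $y$ of $j$ samples, define its empirical log-scale by $T(y)_l=\frac12\ln\big(\frac1j\sum_iy_{il}^2\big)$. With $\nu(y)=\int g_t(y)\,dt$, direct computation gives

$$g_t(y)=\nu(y)\,\varphi_j(T(y)-t),\qquad \varphi_j(v)=\varphi_j(0)e^{-jJ(v)}.$$

Here $\varphi_j$ is the density of $T-t$ under $\Pr_t$, and $\varphi_j(0)\sim(j/\pi)^{d/2}$. The image of $\nu$ under $T$ is Lebesgue measure. In one dimension, $jJ(v)\ge J(-\sqrt j|v|)\ge\sqrt j|v|-\frac12$. Hence, for all $j\ge 1$,

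$$\varphi_j(v)\le Cj^{d/2}e^{-\sqrt j|v|}. \tag{4}$$

Unless a block is specified, $T$ and $\nu$ refer to the whole sample. Then $p_C=\nu F(T)$, where $F=f*\varphi_n$. Consequently $\Phi(\lambda)=\Phi(\lambda;\mathbb R^d)$, where

$$\Phi(\lambda;A)=\int_A\mathbb E_t\min\{\lambda p/\nu,\ F(T)\}\,dt. \tag{5}$$

Let $\bar F(t)=\mathbb E_tF(T)$. By (4), the functions $F(t)$, $\bar F(t)$ and $(\mathbb E_tF(T)^2)^{1/2}$ are at most $C\psi(t)^2$. Moreover, $F$ and $\bar F$ converge to $f$ locally uniformly. Thus, for any $\eta_n\to0$ and uniformly in $t$,

$$\sup_{|u-t|\le\eta_n}\big(|F(u)-f(t)|+|\bar F(u)-f(t)|\big)=o(1)\,\psi(t). \tag{6}$$

The next lemma is proved in Appendix A.

**Lemma 1.**

*(a) $M=\Theta((1+1/r)^d)$, and $\sum_{s\in S}\psi(s)\le CM$ for every $\frac12$-separated set $S$.*

*(b) $M(a)/M\to1$ as $a\to1$, uniformly in $n$ and $k$.*

*(c) $M\to\max f$ if $r\to\infty$, and $M\sim\Delta_d/(\omega_dr^d)$ if $r\to0$.*

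Set $N=n^{d/2}/M$. Part (a) implies

$$m^{d/2}/C\le N\le C(mL)^{d/2}. \tag{7}$$

### B. Operating Scales of a Markov Source

We show that the scales at which a source can resemble an IID Gaussian sequence form small, widely separated clusters. Bounding the volume of the parameters that one law fits well is an idea going back to Rissanen [8]. We measure the fit with a blockwise version of the Hellinger process [9].

Fix $0<\delta\le1/10$ and set $b=\delta^2$. Split the sample into consecutive blocks $X_1,\dots,X_m$, where $X_1$ has length in $[k,2k)$ and the others have length $k$. Every $p\in\mathcal M_k$ factors as

$$p=K_1(X_1)\prod_{j=2}^mK_j(X_j\mid X_{j-1}).$$

Define

$$h_j(t,x)=1-\int K_j(y\mid x)^\delta g_t(y)^{1-\delta}\,dy\ \in[0,1],$$

$$R(t)=\frac{1-\delta}{\delta}\sum_{j=3}^m\mathbb E_th_j(t,X_{j-1}),\qquad w(t)=\mathbb E_p\,e^{-\sqrt k|T(X_1)-t|}.$$

The function $R$ measures the cost of maintaining the scale $t$, while $w$ measures the probability of starting near it.

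**Lemma 2.** *For all $t$, $\ \mathbb E_t(p/g_t)^b\le Cw(t)^be^{-bR(t)}$.*

*Proof.* Let $\Lambda=\prod_{j\ge2}K_j(X_j\mid X_{j-1})/g_t(X_j)$ and $H=\sum_{j\ge3}h_j(t,X_{j-1})$. Integrating backward from the last block and using $(1-h)e^h\le1$ gives $\mathbb E_t[\Lambda^\delta e^H\mid X_1]\le1$.

Under $\Pr_t$, the terms of $H$ are independent of each other and of $X_1$. Also, $e^{-\delta h/(1-\delta)}\le1-\delta h$ on $[0,1]$. Hölder's inequality therefore gives

$$\mathbb E_t[\Lambda^b\mid X_1]\le\big(\mathbb E_te^{-\delta H/(1-\delta)}\big)^{1-\delta}\le e^{-\delta(1-\delta)\mathbb E_tH}=e^{-bR(t)}.$$

For the first block, Hölder's inequality and (4) give

$$\int K_1^bg_t^{1-b}\le w(t)^b\Big(\mathbb E_t\,e^{\frac b{1-b}\sqrt k|T(X_1)-t|}\Big)^{1-b}\le Cw(t)^b.\qquad\blacksquare$$

**Lemma 3.** *There is $\rho>0$, depending only on $\delta$ and $d$, such that for large $n$ and all $t,t'$, with $u=t-t'$:*

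*(a) if $\sqrt k|u|\le\rho$, then $R(t)+R(t')\ge(1-\delta)^4\,n|u|^2/2$;*

*(b) if $\sqrt k|u|>\rho$ and $u\in(1-\delta)\mathcal K$, then $R(t)+R(t')\ge m^\delta/C$.*

*Proof.* Assume $u\neq0$. On blocks of length $k$, write $g_t=\bar g(1+\theta)$ and $g_{t'}=\bar g(1-\theta)$. Set

$$V=\int\bar g\,\theta^2,\qquad \Omega=\int\min\{g_t,g_{t'}\}.$$

The binomial series gives $(1+\theta)^{1-\delta}+(1-\theta)^{1-\delta}\le2-\delta(1-\delta)\theta^2$. Thus, for any density $K$, Hölder's inequality yields

$$\int K^\delta\big(g_t^{1-\delta}+g_{t'}^{1-\delta}\big)\le2\Big(1-\tfrac12\delta(1-\delta)V\Big)^{1-\delta}\le2-\delta(1-\delta)^2V.$$

Hence $h_j(t,x)+h_j(t',x)\ge\delta(1-\delta)^2V$ for every $x$. Integrating against $\min\{g_t(x),g_{t'}(x)\}$ and summing over $j$, we obtain

$$R(t)+R(t')\ge(1-\delta)^3(m-2)\,\Omega V. \tag{8}$$

By scaling, $\Omega$ and $V$ depend only on $u$, so take $t'=0$. For any statistic $U$ of finite positive variance, Cauchy–Schwarz gives

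$$V\ge\frac{(\mathbb E_uU-\mathbb E_0U)^2}{4\operatorname{Var}_{\bar g}U}. \tag{9}$$

For (a), take $U=\frac1k\sum_{i,l}u_ly_{il}^2$. The difference of means is $2|u|^2(1+O(\rho))$ and the variance is $(2|u|^2/k)(1+O(\rho))$. So $V\ge(1-O(\rho))k|u|^2/2$. Pinsker's inequality gives $\Omega\ge1-\sqrt{kJ(u)/2}=1-O(\rho)$. For small $\rho$, (a) follows from (8) and $(m-2)k\sim n$.

For (b), take $U=\langle u,T(y)\rangle/|u|$. The difference of means is $|u|$, and by (4) the variance is at most $C/k+|u|^2/4$. So $V\ge1/C$.

Write $u=(1-\delta)u_0$ with $kc(u_0)<L$, and let $v_0$ attain the minimum in (2) for $u_0$. If $v=(1-\delta)v_0+\delta x$, convexity gives

$$\max\{J(v),J(v-u)\}\le(1-\delta)c(u_0)+\delta J(x).$$

Therefore

$$\Omega=\int\min\{\varphi_k(v),\varphi_k(v-u)\}\,dv\ge\delta^de^{-(1-\delta)L},$$

and (b) follows from (8). $\blacksquare$

For $B>0$, let

$$A_B=\{t:R(t)\le B\},\qquad \ell_B=(1-\delta)^{-2}\sqrt{B/n}.$$

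Suppose that $B\le L^2$ and $n$ is large. Since $L^2=o(m^\delta)$, Lemma 3 shows that any $t,t'\in A_B$ satisfy

$$|t-t'|\le2\ell_B\qquad\text{or}\qquad t-t'\notin(1-\delta)\mathcal K .$$

The set $\mathcal K$ contains the open ball of radius $r$ (see Appendix A). Also $\sqrt k\,\ell_B\to0$ and $\sqrt k\,r\to\infty$. The first alternative is thus an equivalence relation on $A_B$, and we call its classes *clusters*.

Any choice of one point $t_i$ per cluster is $(1-\delta)$-separated. Each cluster has volume at most $\omega_d\ell_B^d$, because balls maximize volume at a given diameter (the isodiametric inequality). By (6) and Lemma 1(a),

$$\Phi(\lambda;A_B)\le\int_{A_B}\bar F\le\omega_d\ell_B^d\,\big(M(1-\delta)+o(M)\big). \tag{10}$$

It remains to bound the contribution of all other scales.

**Lemma 4.** *For large $n$ and all $\lambda,B>0$,*

$$\Phi(\lambda;A_B^c)\le C(\lambda N)^be^{-bB}. \tag{11}$$

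*If $1\le B\le L^2/2$, then also*

$$\Phi(\lambda;A_B^c)\le\frac CN(\lambda N)^bB^{d/2}e^{-bB}. \tag{12}$$

*The constants do not depend on $\lambda$ or $B$.*

*Proof.* Use $\min\{x,y\}\le x^by^{1-b}$ and $p/\nu=\varphi_n(T-t)\,p/g_t$. By (4), for large $n$,

$$F(T)^{1-b}\varphi_n(T-t)^b\le C\psi(t)\,n^{bd/2}.$$

Lemma 2 then bounds the integrand of (5) by

$$C(\lambda n^{d/2})^b\,\psi(t)\,w(t)^be^{-bR(t)}. \tag{13}$$

Since $\int w=Ck^{-d/2}$, Hölder's inequality gives $\int\psi w^b\le Ck^{-bd/2}$. Together with (7), this proves (11).

Now let $B'\le L^2$, and choose one point $t_i$ in each cluster of $A_{B'}$. The $t_i$ are at least $k^{-1/2}$ apart, so $\sum_iw(t_i)\le C$. Both $w$ and $\psi$ vary by a bounded factor on each cluster. Hölder's inequality and Lemma 1(a) give

$$\int_{A_{B'}}\psi w^b\le C(B'/n)^{d/2}\sum_i\psi(t_i)w(t_i)^b\le C(B'/n)^{d/2}M^{1-b}.$$

Use this to integrate (13) over each shell $B+j<R\le B+j+1$, for integers $j\ge0$ with $B+j+1\le L^2$. The sum over shells is bounded as in (12). The remaining region lies in $\{R>L^2-1\}$. It is handled by (11), since $e^{-bL^2/2}\le1/N$ for large $n$. $\blacksquare$

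We next construct the extremal sources. Let $a=(1+2\delta)/(1-\delta)^2$, let $S$ be a finite nonempty $a$-separated set, and put $W=\sum_{s\in S}f(s)\le M$. Define $p_S\in\mathcal M_k$ as follows:

- The first $k$ samples have density $\sum_s(f(s)/W)g_s$.
- Each later sample is drawn from $G_{\hat s}$, where $\hat s\in S$ maximizes the likelihood of the preceding $k$ samples. Ties are broken by a fixed rule.

Let $\mathcal E_s$ be the event that every window is decoded as $s$. These events are disjoint, and

$$p_S\ge\sum_{s\in S}\frac{f(s)}W\,g_s\,\mathbf 1_{\mathcal E_s}. \tag{14}$$

**Lemma 5.** *$\Pr_t(\mathcal E_s)\to1$, uniformly over $S$, $s\in S$ and $|t-s|\le\sqrt{dL/n}$.*

*Proof.* Divide the windows into at most $e^L/\delta$ groups, each containing at most $\lceil\delta k\rceil$ consecutive windows. The windows of a group share a core of at least $(1-\delta)k$ samples.

Fix a group and $s'\ne s$. By (2), we can choose $\alpha$ so that $Z_i=(g_{s'}(Y_i)/g_s(Y_i))^\alpha$ has mean $e^{-c(s'-s)}\le1$ under $\Pr_s$. Let $\Pi_0$ be the product of the $Z_i$ over the core. Let $\Pi_-$ and $\Pi_+$ be the largest partial products extending from the core to the left and to the right within the group, including empty products. These three variables are independent. If some window decodes to $s'$, then $\Pi_-\Pi_0\Pi_+\ge1$.

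The maximal inequality for nonnegative supermartingales gives $\Pr_s(\Pi_\pm\ge x)\le1/x$, so $\mathbb E_s\Pi_\pm^{1-\delta}\le1/\delta$. By the inequalities of Markov and Jensen,

$$\Pr\nolimits_s(\Pi_-\Pi_0\Pi_+\ge1)\le\delta^{-2}e^{-(1-\delta)^2kc(s'-s)}.$$

Let $\|\cdot\|$ be the norm with open unit ball $a\mathcal K$. Then $\|s'-s\|\ge1$, and convexity gives $kc(s'-s)\ge aL\|s'-s\|$. By volume comparison, at most $(2x+1)^d$ points of $S$ satisfy $\|s'-s\|\le x$. Summing over $s'$, the group contains an error with $\Pr_s$-probability at most $Ce^{-(1+2\delta)L}$.

The group involves at most $2k$ samples, and $k|t-s|^2\to0$. So every fixed $\Pr_s$-moment of $g_t/g_s$ on these samples is bounded for large $n$. By Hölder's inequality, the error probability of the group under $\Pr_t$ is at most $Ce^{-(1+\delta)L}$. A union bound over the groups completes the proof. $\blacksquare$

### C. The Bayesian Detection Problem; Proof

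*Proof of Theorem 1.* By (3), it suffices to show that, for fixed $\lambda>0$,

$$\sup_p\Phi(\lambda)\sim\omega_d(dL/2)^{d/2}/N.$$

For the upper bound, take $B=(1+\delta)dL/2$. By (7) and (12), $\Phi(\lambda;A_B^c)=o(1/N)$. Adding (10) gives

$$\Phi(\lambda)\le\frac{(1+\delta)^{d/2}}{(1-\delta)^{2d}}\,\omega_d\left(\frac{dL}{2n}\right)^{d/2}\big(M(1-\delta)+o(M)\big).$$

Let $n\to\infty$ and then $\delta\to0$, using Lemma 1(b).

For the lower bound, take $p=p_S$. The balls

$$|t-s|\le(1-\delta)\sqrt{dL/(2n)},\qquad s\in S,$$

are disjoint for large $n$. For $t$ in the ball around $s$, Lemma 5 and (4) show that, with $\Pr_t$-probability $1-o(1)$, the event $\mathcal E_s$ occurs and $|T-t|\le L^{1/4}/\sqrt n$. In that case $nJ(T-s)\le(1-\delta)dL/2$ for large $n$. By (14) and (7),

$$\frac{\lambda p_S}\nu\ge\frac{\lambda f(s)}W\varphi_n(T-s)\ge\frac{f(s)N}{C}e^{-(1-\delta)dL/2}\ge f(s).$$

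Also, $F(T)\ge f(s)-o(1)\psi(s)$ by (6). Integrating over the balls in (5), we obtain

$$\Phi(\lambda)\ge(1-\delta)^d\omega_d\left(\frac{dL}{2n}\right)^{d/2}(W-o(M)). \tag{15}$$

Choose $S$ with $W\ge(1-\delta)M(a)$, and let $n\to\infty$ and then $\delta\to0$. $\blacksquare$

### D. The Neyman–Pearson Formulation; Proof

At a fixed false alarm level, we need the distribution of $T$ within a cluster. The next lemma, proved in Appendix B, says that memory may shift this distribution but cannot widen it.

**Lemma 6.** *Fix $B$ and $\varepsilon$. For every $t\in A_B$ there are a point $t^*$ and an event $\mathcal F$ such that, uniformly in $t$, we have $|t^*-t|=o(1)$, $\Pr_t(\mathcal F)=1-o(1)$, and*

$$\Pr\nolimits_p\big(\mathcal F,\ \sqrt{2n}\,|T-t^*|>z\big)\le(\varepsilon+o(1))\Pr\nolimits_p\big(|T(X_1)-t|<r/4\big).$$

*Proof of Theorem 2.* Write $\beta(\varepsilon)=\omega_d(z^2/2)^{d/2}$.

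*Case 1, upper bound.* Fix $B\ge1$ and $x_0>0$, and let $\lambda\le x_0/N$. Choose $t_i$ in each cluster of $A_B$, and take $t_i^*$ and $\mathcal F_i$ from Lemma 6. Let $\mathcal B_i=\{\sqrt{2n}|T-t_i^*|\le z\}$. Then

$$\min\{\lambda p/\nu,F(T)\}\le F(T)\mathbf 1_{\mathcal F_i^c}+F(T)\mathbf 1_{\mathcal B_i}+\frac{\lambda p}\nu\mathbf 1_{\mathcal F_i\setminus\mathcal B_i}.$$

Apply $\mathbb E_t$ and integrate over the $i$th cluster.

On this cluster $|t-t_i|\le C/\sqrt n$, so $\mathbb E_{t_i}(g_t/g_{t_i})^2\le C$. Cauchy–Schwarz gives $\Pr_t(\mathcal F_i^c)=o(1)$. A second application shows that the first term contributes $o(1)\psi(t_i)n^{-d/2}$.

For the other two terms, extend the integral to $\mathbb R^d$. The second becomes the integral of $F$ over a ball, which by (6) equals

$$\beta(\varepsilon)n^{-d/2}\big(f(t_i)+o(1)\psi(t_i)\big).$$

The third becomes $\lambda\Pr_p(\mathcal F_i\setminus\mathcal B_i)$. The events $\{|T(X_1)-t_i|<r/4\}$ are disjoint, so by Lemma 6 these third terms sum to at most $\lambda(\varepsilon+o(1))$.

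Summing over clusters and adding (12) gives

$$N[\Phi(\lambda)-\lambda\varepsilon]\le\beta(\varepsilon)\frac{M(1-\delta)}M+Cx_0^bB^{d/2}e^{-bB}+o(1),$$

where $C$ does not depend on $B$. Let $n\to\infty$, then $B\to\infty$, and then $\delta\to0$. For every fixed $x_0$, we get

$$\sup_p\sup_{\lambda\le x_0/N}N[\Phi(\lambda)-\lambda\varepsilon]\le\beta(\varepsilon)+o(1). \tag{16}$$

Now take $x_0>2\beta(\varepsilon/2)/\varepsilon$. Applying (16) at level $\varepsilon/2$ shows that $\Phi(\lambda)-\lambda\varepsilon<0$ at $\lambda=x_0/N$ for large $n$. This function is concave and vanishes at zero, so it is negative for all larger $\lambda$. The upper bound follows from (3).

*Case 1, lower bound.* Let $\phi$ be the standard normal density on $\mathbb R^d$, and let $\phi_z$ be its value at radius $z$. Take $p=p_S$ and $\lambda=W(2n)^{-d/2}/\phi_z$.

By (14) and Lemma 5, $p_S$ is within $o(1)$ in total variation of $p^*=\sum_s(f(s)/W)g_s$. Replacing $p_S$ by $p^*$ therefore changes $\Phi(\lambda)$ by $o(1/N)$. When $T=s+x/\sqrt{2n}$, with $x$ in a fixed ball,

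$$\lambda p^*/\nu\ge(1-o(1))f(s)\phi(x)/\phi_z,\qquad F(T)\ge f(s)-o(1)\psi(s).$$

Integrate over these disjoint regions, and then let the radius of the ball grow. This gives

$$\Phi(\lambda)\ge\frac W{(2n)^{d/2}}\int\min\Big\{1,\frac\phi{\phi_z}\Big\}-o(1/N)=\frac{W\omega_dz^d}{(2n)^{d/2}}+\lambda\varepsilon-o(1/N).$$

Use (3), choose $W\ge(1-\delta)M(a)$, and let $\delta\to0$.

*Case 2, upper bound.* Take $\delta=1/10$, $\lambda=e^{\zeta m}$ and $B=2\zeta m$, for a small constant $\zeta>0$. Decide $H_0$ when $\lambda p\ge p_C$. Then $P_F\le e^{-\zeta m}$. By (11) and (7),

$$1-P_D\le\Phi(\lambda)\le\int_{A_B}\bar F+o(1).$$

Partition $\mathbb R^d$ into cubes of diameter $\rho/\sqrt k$. By Lemma 3(a), $A_B$ meets each cube in a set of diameter at most $C\sqrt{\zeta/k}$. Since $\bar F\le C\psi^2$, the integral is at most $C\zeta^{d/2}$. This is below $\varepsilon/2$ for small $\zeta$.

*Case 2, lower bound.* Let the first $k$ samples have the same law as under $p_C$. If $k\ge3$, draw each later sample from $G_{T(x)}$, where $x$ is the preceding window. The inverse chi-square mean and Jensen's inequality give

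$$\mathbb E_tD(G_t\|G_{T(x)})=\mathbb E_tJ(t-T(x))\le\frac d{k-2}.$$

If $k\le2$, instead multiply the coordinates of the last sample by independent standard Cauchy variables. The corresponding expected divergence is finite and does not depend on $t$.

In either case, the chain rule and the convexity of relative entropy give $D(p_C\|p)\le Cn/k$. For any detector with $P_D\ge1-\varepsilon$, data processing yields

$$(1-\varepsilon)\ln(1/P_F)\le Cn/k+\ln2.\qquad\blacksquare$$

*Proof of Corollary 1.* We have $r\to\infty$ exactly when $k=o(\ln n)$, and $r\to0$ exactly when $k/\ln n\to\infty$. The formulas follow from Lemma 1(c).

A one-point set $S$ gives an IID Gaussian source. Thus (15) and Theorem 1, both with $k=1$, show that the best source $G_t$ has

$$P_e\sim\pi_C\,\omega_d\,(\max f)\left(\frac{d\ln n}{2n}\right)^{d/2}.$$

This matches Theorem 1 when $k=o(\ln n)$. Otherwise, $r$ has a finite limit along a subsequence. If that limit is zero, (ii) gives an error of larger order. If it is positive, then $L\sim\ln n$ and $\mathcal K$ stays bounded. Adding a fixed distant point to a maximizer of $f$ then gives $\liminf M>\max f$ along the subsequence. $\blacksquare$

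## V. Conclusion

The results give a quantitative measure of the dependence in an isotropic Cauchy vector.

1. With the best variance, the Gaussian problem of [1] is asymptotically the hardest among all sources of memory $o(\ln n)$, including all independent sources.
2. Longer memory helps by allowing the source to retain one of many discrete scales. The Bayesian error then depends on $k$ and $n$ only through $k/n$, to first order, and its constant is a sphere packing density.
3. Sublinear memory never suffices to keep the Bayesian error bounded away from zero.

We have not determined the constant in the exponent of Case 2, or the limiting error when $k$ is a fixed fraction of $n$.

## Appendix A: The Packing Number

We prove Lemma 1. Choose $v_l=\min\{0,u_l\}$ in (2). Both $v$ and $v-u$ then have nonpositive coordinates, and $J(x)\le|x|^2$ for such vectors. Thus $c(u)\le|u|^2$, and $\mathcal K$ contains the open ball of radius $r$.

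A unit cube therefore contains at most $C(1+1/r)^d$ points of a $\frac12$-separated set $S$. For every function $g\ge0$, it follows that

$$\sum_{s\in S}g(s)\le C(1+1/r)^d\sum_{j\in\mathbb Z^d}\ \sup_{j+[0,1]^d}g. \tag{17}$$

Suppose $r\to\infty$. A $1$-separated set has at most one point with $|s|<r/2$. By (17), its other points have total weight $o(1)$. Hence $M\to\max f$.

Suppose $r\to0$. Since $c$ is convex and $c(u)\sim|u|^2/4$, the set $\mathcal K$ lies between balls of radii $(2\pm o(1))r$. By the definition of $\Delta_d$, the largest $1$-separated subset of a fixed cube $Q$ has

$$(1+o(1))\frac{\Delta_d\operatorname{vol}(Q)}{\omega_dr^d}$$

points. Partition a large cube into small cubes, and bound $f$ above and below on each. For the lower bound, shrink the small cubes slightly so that their packings can be combined. For the upper bound, use (17) outside the large cube. Refining the partition and enlarging the cube gives $\omega_dr^dM\to\Delta_d\int f=\Delta_d$. This proves (c).

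The lower bound in (a) follows from (c) for small $r$, and from $M\ge\max f$ otherwise. The upper bounds follow from (17).

Finally, $S$ is $1$-separated exactly when $aS$ is $a$-separated. Apply (17) to $g(t)=|f(at)-f(t)|$. The sum of suprema tends to zero as $a\to1$, by dominated convergence. Together with (a), this proves (b). $\blacksquare$

## Appendix B: Fluctuations Within a Cluster

We prove Lemma 6. By rescaling the observations, assume $t=0$. Write $h_j=h_j(0,X_{j-1})$, so that $\sum_{j\ge3}\mathbb E_0h_j\le C$. All sums over $j$ below run over $3\le j\le m$.

Let $\xi_j\in\mathbb R^d$ have coordinates

$$(2k)^{-1/2}\sum_{i\text{ in block }j}(Y_{il}^2-1),$$

except that we replace it by zero when its norm exceeds $\tau=m^{1/8}$. Under $\Pr_0$, the untruncated vectors are centered with identity covariance, and their moments of each order are bounded uniformly in $k$. Hence no truncation occurs with probability $1-o(1)$. Also $\sqrt m\,\mathbb E_0\xi_j\to0$ and $\operatorname{Cov}_0\xi_j\to I$. Expanding the logarithm in $T$, and noting that the first two blocks contain $o(n)$ samples, we get

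$$\sqrt{2n}\,T-m^{-1/2}\sum_j\xi_j\to0\quad\text{in }\Pr\nolimits_0\text{-probability}. \tag{18}$$

Let $\mu_j$ and $\Gamma_j$ be the mean and covariance of $\xi_j$ under $K_j(\cdot\mid X_{j-1})$. The weighted arithmetic–geometric mean inequality gives

$$\delta x+(1-\delta)y-x^\delta y^{1-\delta}\ge\delta(\sqrt x-\sqrt y)^2.$$

Thus $\int|K_j(\cdot\mid X_{j-1})-g_0|\le2\sqrt{h_j/\delta}$, and so

$$|\mu_j-\mathbb E_0\xi_j|\le C\tau\sqrt{h_j},\qquad \|\Gamma_j-\operatorname{Cov}_0\xi_j\|_{\rm op}\le C\tau^2\sqrt{h_j}.$$

The $\mu_j$ depend on different blocks, so they are independent under $\Pr_0$. Therefore $m^{-1/2}\sum_j\mu_j$ has variance $O(\tau^2/m)$ under $\Pr_0$, and its mean $\mu$ satisfies $|\mu|\le C\tau$. Similarly, $\Gamma=m^{-1}\sum_j\Gamma_j$ satisfies

$$\mathbb E_0\|\Gamma-I\|_{\rm op}\le C\tau^2/\sqrt m+o(1)=o(1).$$

Set $t^*=\mu/\sqrt{2n}=o(1)$ and $Z=m^{-1/2}\sum_j(\xi_j-\mu_j)$. Let $\eta=\eta_n\to0$ sufficiently slowly. By these estimates, (18) and (4), the event

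$$\mathcal F=\Big\{|T(X_1)|<r/4,\quad\|\Gamma-I\|_{\rm op}\le\eta,\quad\big|\sqrt{2n}(T-t^*)-Z\big|\le\eta\Big\}$$

has $\Pr_0$-probability $1-o(1)$.

Now work under $p$, conditioned on $|T(X_1)|<r/4$. If this event is null, there is nothing to prove. Under the conditioned law, $Z$ is a sum of martingale differences bounded by $2\tau/\sqrt m$, with predictable covariance $\Gamma$.

Stop this sum just before its accumulated predictable covariance ceases to be at most $(1+\eta)I$ in the positive semidefinite order. Then append $m$ conditionally IID centered Gaussian increments that bring the total covariance to exactly $(1+\eta)I$. Call the resulting sum $Z'$.

We use the martingale central limit theorem [10, Sec. 3.2]: if a square-integrable martingale difference array satisfies the conditional Lindeberg condition and its summed conditional variances tend to one in probability, then its row sums converge in law to $\mathcal N(0,1)$. Both conditions hold for every unit projection of $Z'$. Hence $Z'$ converges in law to $\mathcal N(0,I)$. This holds along every sequence of admissible $p$ and $t$, and so holds uniformly.

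On $\mathcal F$, no stopping occurs and the appended covariance is at most $2\eta I$. Thus $(Z'-Z)\mathbf 1_{\mathcal F}\to0$ in probability, and

$$\Pr\nolimits_p\Big(\mathcal F,\ \sqrt{2n}|T-t^*|>z\ \Big|\ |T(X_1)|<r/4\Big)\le\Pr(\chi_d^2>z^2)+o(1)=\varepsilon+o(1).\qquad\blacksquare$$
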